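# Matching the Oracle Allocation for LLM Judges in Every Norm and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge returns random scores, so evaluating $K$ prompt-response pairs with $B$ queries requires deciding how often to query each pair. The best allocation depends on the unknown score distributions. We show that it can be matched adaptively for any number of correlated attributes, any bounded score distributions, any norm on the error, and any budget. Our algorithm has expected error
$$O\Big(\mathrm{OPT}+\frac{DK\log K}{B}\Big),$$
where $\mathrm{OPT}$ is the exact error of the best allocation for the instance and $D$ is at most the diameter of the score range. The hidden constant is absolute, so it depends on neither the dimension nor the norm. Lower bounds against all adaptive procedures show that both terms are needed. For Gaussian scores with arbitrary unknown covariances, a refinement has error $(1+o(1))\,\mathrm{OPT}$ whenever $B/(K\log K)\to\infty$, uniformly over dimensions and norms.

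## 1 Introduction

One call to an LLM judge can grade a response on helpfulness, correctness and hundreds of rubric items. Repeated calls give different grades. The amount of variation, and its correlation across attributes, differ from one response to the next. Evaluators also want different outputs: every entry of the score table, averages over overlapping slices of a benchmark, or the full distribution of verdicts for each response. Each goal calls for a different use of the budget.

Saha, Wagde and Kveton [1] define the optimal allocation as the one that minimizes the expected worst-case error of the sample means. For scalar Gaussian scores, their ROBIN-HOOD algorithm has error $O\big(\sqrt{\sum_i\sigma_i^2\log(KB/\delta)/B}\big)$ with probability $1-\delta$. This bound can exceed the optimum by an unbounded factor, and they leave multi-attribute evaluation open.

The general problem has two further obstacles. First, in high dimension the error of a sample mean need not decay like $n^{-1/2}$ at the relevant sample sizes, so pilot estimates cannot simply be rescaled. Second, choosing an allocation from data can overfit the estimate of its error. There are exponentially many allocations. A union bound over them costs an additive $DK^2/B$, while a covering argument brings in the dimension.

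**Informal Problem Statement.** We are given $K$ unknown distributions of score vectors, a norm, and a budget $B$. Can we estimate the means about as well as an oracle that knows the distributions when it allocates the budget?

**Contributions.**

- **(C1). Algorithm Design (Secs. 3 and 4.1).** Our algorithm, SHERWOOD, uses $O(\log K)$ batches of queries. It needs no information about the distributions, not even their range.
- **(C2). A Dimension-Free Oracle Inequality (Sec. 4.2).** Its error is $O(\mathrm{OPT}+DK\log K/B)$ on every bounded instance. For Gaussian scores the second term disappears once $B\ge CK\log K$ (Theorem 3).
- **(C3). The Sharp Constant (Sec. 4.3).** For Gaussian scores, the ratio to the optimum can be brought to $1+o(1)$ when $B/(K\log K)\to\infty$. This holds even if the covariances are far too large to estimate (Theorem 8).
- **(C4). Lower Bounds (Sec. 5).** In a local minimax sense, no adaptive procedure beats $\mathrm{OPT}$ by more than a constant factor at any instance (Theorem 9). The additive term is necessary already for binary scores (Theorem 10).

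**Related Work.** Adaptive allocation for scalar means was developed by Antos et al. [2] and Carpentier et al. [3], and extended to $\ell_q$ norms of the variance vector in [4, 5]. Shekhar et al. [6] treat discrete distributions, with bounds that depend on the alphabet size and the smallest oracle proportion.

The closest work is by Lee et al. [7]. For bounded scalar scores and $\ell_q$ errors, they prove asymptotic instance optimality up to logarithmic factors. They also allow several judges with different costs, which we do not. These works have small leading constants, whereas the constant in Theorem 3 is large. We know of no earlier oracle inequality that is uniform over norms and dimensions.

Our proofs draw on several known ideas. Using differential privacy to prevent overfitting is due to Dwork et al. [8] and Bassily et al. [9]. We track privacy loss separately for each block of data, as in Feldman and Zrnic [10], and measure it by Sibson's information, as in Esposito et al. [11]. Lemma 11 adapts Talagrand's inequality for control by several points [12], and we apply it block by block in the manner of Marton [13]. Charging spending to a fixed optimum is standard in online covering. Theorem 8 uses the exponential mechanism [14].

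## 2 Problem Setup

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The letter $C$ denotes absolute constants. For a random vector, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Throughout, $B\ge K\ge2$ and $p\ge1$ are integers, and the $\xi$'s are independent uniform signs.

**Problem Setting.** Fix a finite-dimensional normed space. A query to arm $i\in[K]$ returns an independent vector with unknown law $\nu_i$ and mean $s_i$. The target is $s=\sum_i s_i$. This covers the following tasks.

- *Worst-case error (WCE), as in [1].* Use the sup norm on $\mathbb R^K$ and place the score of arm $i$ in coordinate $i$.
- *Several attributes.* Use any norm on $\mathbb R^{K\times d}$ and place the scores of arm $i$ in row $i$.
- *Benchmark slices.* Use one coordinate per slice and attribute. Each arm contributes its weighted scores to the slices containing it.
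- *Whole distributions.* Encode verdicts as indicator vectors and measure the largest total variation error over arms.

If each $\nu_i$ is supported in a bounded set $\mathcal X_i$, put
$$D=\sup_{x_i,x_i'\in\mathcal X_i}\Big\|\sum_i\xi_i(x_i-x_i')\Big\|_{L^p}.$$
This is at most the diameter of $\mathcal X_1+\dots+\mathcal X_K$. For the sup norm and scores in $[0,1]^d$ we have $D\le1$ for every $d$. For total variation we have $D\le 1$ for every alphabet.

### 2.1 Objective and Performance Metric

**Definition 1 (Oracle error).** For positive integers $n=(n_1,\dots,n_K)$, let $\hat s(n)$ be the sum of the sample means from $n_i$ queries to each arm $i$. Set
$$R_p(n)=\|\hat s(n)-s\|_{L^p},\qquad \mathrm{OPT}_p=\min_{\sum_i n_i\le B}R_p(n),$$
and let $n^*$ be a minimizer.

For the sup norm and $p=1$, this is the optimal allocation of [1]. Larger $p$ gives high-probability bounds.

A *difference* from arm $i$ is $X-X'$, where $X,X'\sim\nu_i$ are independent. We use four standard facts about the $L^p$ norm of a weighted sum of independent centered vectors. All follow from convexity.

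- **(F1)** Decreasing nonnegative weights does not increase the norm.
- **(F2)** Replacing the weights of identically distributed terms by their average does not increase the norm.
- **(F3)** Replacing centered scores by differences multiplies the norm by a factor in $[1,2]$.
- **(F4)** If $c\ge1$ and $n_i\ge n_i'/c$ for all $i$, then $R_p(n)\le cR_p(n')$. This follows from (F1) and (F2).

## 3 Warm-Up: Sharing One Round's Budget

Suppose $\Psi(z)$ measures the current error when the noise of arm $i$ is multiplied by $z_i$. Formally, let $\Psi$ be a seminorm on $\mathbb R^K$ that is invariant under sign changes of coordinates. We want to divide an amount $\beta>0$ among the arms responsible for the error.

Given weights $w_i>0$, write $\langle u,v\rangle=\sum_iw_iu_iv_i$. For $\theta\ge0$, let $z(\theta)$ be the projection of $\mathbf 1$ onto $\{\Psi\le\theta\}$ in this inner product. It lies in $[0,1]^K$, is continuous in $\theta$, and equals $\mathbf 1$ for large $\theta$.

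The rule $\mathrm{Share}(\Psi,w,\beta)$ takes the least $\theta$ with $\langle\mathbf 1,\mathbf 1-z(\theta)\rangle\le\beta$. It returns $z=z(\theta)$ and the *grants* $b_i=w_i(1-z_i)$. For $\Psi(z)=\max_i|z_i|\sigma_i/\sqrt{n_i}$, the grants go to the arms with the largest standard errors, as in [1].

**Lemma 2 (Progress and stability).**

(a) If $\sum_{i\notin S}b_i\le\beta/2$, then $\Psi(z)\le2\Psi(\mathbf 1_S)$.

(b) Let $b'$ be the grants for $\Psi'(v)=\Psi(v-v_i\mathbf 1_{\{i\}})$, which ignores arm $i$. Then
$$\sum_j\frac{(b_j-b_j')^2}{w_j}\le2b_i.$$

The proof is in Appendix A. Part (b) says that an arm can influence the allocation only to the extent that it receives budget itself.

## 4 Main Algorithm: Matching the Oracle with Unknown Distributions

### 4.1 SHERWOOD: Algorithm Description

Set
$$m=\Big\lfloor\frac B{18K}\Big\rfloor,\quad L=\lceil\log_23K\rceil,\quad T=36L,\quad\beta=\frac KT,\quad\kappa=1000(L+p),\quad\omega_l=\frac{4^l}{2^l+L}.$$
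For $0\le l\le L$, the *block* $\tau=(i,l)$ consists of $n_\tau=2^lm$ differences $Y_{\tau j}$ from arm $i$. All blocks are independent. In the analysis they are drawn in advance, whether or not they are queried.

For weights $a=(a_\tau)$, define the empirical Rademacher error and its population version by
$$F_a(y)=\Big(\mathbb E_\xi\Big\|\sum_\tau\frac{a_\tau}{n_\tau}\sum_j\xi_{\tau j}y_{\tau j}\Big\|^p\Big)^{1/p},\qquad N(a)=\Big\|\sum_\tau\frac{a_\tau}{n_\tau}\sum_jY'_{\tau j}\Big\|_{L^p}.$$
Here $Y'$ is an independent copy of $Y$, and $a$ is held fixed in the expectation. By symmetry, $N(a)=\|F_a(Y')\|_{L^p}$.

**Algorithm 1: SHERWOOD.**

1. If $m=0$, set $\hat n=\mathbf 1$ and go to step 4. Otherwise give each arm level $\ell_i=0$ and account $A_i=0$, and query the blocks $(i,0)$.
2. For $t=1,\dots,T$:
   - Let $\Psi_t(z)=F_a(Y)$, where $a$ puts weight $z_i$ on block $(i,\ell_i)$ and zero elsewhere. Let $w_i=\omega_{\ell_i}$.
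   - Compute $(z_t,b_t)=\mathrm{Share}(\Psi_t,w,\beta)$.
   - Independently for each $i$, draw $\tilde b_{t,i}\sim\mathcal N(b_{t,i},w_i/\kappa)$ and add it to $A_i$.
   - In index order, *promote* each arm with $A_i\ge2^{\ell_i}$: increase $\ell_i$ by one, reset $A_i$ to zero, and query the new block. Refuse any promotion that would make $\sum_j2^{\ell_j}>3K$.
3. Set $\hat n_i=2^{\ell_i+1}m$.
4. Output $\hat s=\hat s(\hat n)$, computed from fresh queries.

Levels never exceed $L$. For $m\ge1$, the blocks use at most $12Km$ queries and the last step at most $6Km$, so the budget is always respected. The levels are functions of the noisy grants alone.

### 4.2 Performance Analysis of Algorithm 1

**Theorem 3 (Oracle inequality).** With probability at least $1-e^{-p}/K$, the following hold.

(a) If the score distributions are bounded, then
$$R_p(\hat n)\le C\,\mathrm{OPT}_p+C\,\frac{DK(p+\log K)}B.$$

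(b) If they are Gaussian and $B\ge CK(p+\log K)$, then $R_p(\hat n)\le C\,\mathrm{OPT}_p$.

The same bounds hold for $\|\hat s-s\|$ with probability at least $1-2e^{-p}$. For $p=1$, they also hold for $\mathbb E\|\hat s-s\|$.

The proof uses three lemmas, proved in Appendix B. For $\tau=(i,l)$, let $I_\tau$ be the set of rounds that arm $i$ spends at level $l$. Let $\mathcal G$ be the event that, for every $\tau$, all partial sums of $\tilde b_{t,i}-b_{t,i}$ along $I_\tau$ are at most $2^l/2$ in absolute value.

**Lemma 4 (Allocation profile).** We have $\mathbb P(\mathcal G)\ge1-e^{-p}/(2K)$. On $\mathcal G$, every block satisfies $\sum_{t\in I_\tau}b_{t,i}\le\frac52\,2^l$.

Next, let $\Pi$ be any random variable with conditional density $f(\pi\mid y)$ given $Y=y$. Define the *exposure* of block $\tau$ by
$$\chi_\tau=\mathbb E_{Y_{-\tau}}\int\big(\mathbb E_{Y_\tau}f(\pi\mid Y)^2\big)^{1/2}\,d\pi\ \ge1.$$
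It measures how much $\Pi$ reveals about this block to an observer who knows all the others.

**Lemma 5 (Exposure).** Let $\Pi$ be the list of noisy grants on $\mathcal G$, and a symbol $\bot$ otherwise. Then $\chi_{(i,l)}\le2^{4\kappa2^l}$.

The next lemma is the main tool. It applies to any finite family of independent blocks of differences and to any $\Pi$.

**Lemma 6 (Dimension-free transfer).** Let $r_\tau$ be integers with $4p\le r_\tau\le\alpha n_\tau$, and put $\gamma=\sum_\tau\chi_\tau2^{-r_\tau/4}$. Let $a\ge0$ be a function of $\Pi$. With probability at least $1-6\gamma$, the following hold.

(a) If the distributions are bounded and the weights of each arm sum to at most $1$, then
$$\tfrac14N(a)-3\alpha D\le F_a(Y)\le8N(a)+6\alpha D.$$

(b) If they are Gaussian, then $|F_a(Y)-N(a)|\le C\sqrt\alpha\,N(a)$.

**Proof of Theorem 3.** If $m=0$, then $R_p(\mathbf 1)\le D\le18DK/B$ by (F3), and case (b) does not arise. So assume $m\ge1$, which gives $m\ge B/(36K)$.

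*Step 1: the empirical error is small in most rounds.* Call block $(i,l)$ *large* if $2^l\ge Kn_i^*/(40B)$. Let $g_t$ put weight $1$ on the large blocks that are current in round $t$, and zero elsewhere. A large block has at least $n_i^*/1440$ entries, so (F1), (F3) and (F4) give
$$N(g_t)\le2880\,\mathrm{OPT}_p.\tag{1}$$
On $\mathcal G$, Lemma 4 bounds the total grant to blocks that are not large by
$$5\sum_i\frac{Kn_i^*}{40B}\le\frac{\beta T}8.$$
Let $W$ be the set of rounds in which such blocks receive at most $\beta/2$. Then $|W|\ge3T/4$, and Lemma 2(a) gives
$$\Psi_t(z_t)\le2F_{g_t}(Y)\qquad(t\in W).\tag{2}$$

*Step 2: average over these rounds.* For each $V\subseteq[T]$ and $\tau=(i,l)$, define
$$a^V_\tau=\frac1T\Big(|V\cap I_\tau|-\tfrac52(1+L2^{-l})\Big)_+.$$
The weights of each arm sum to at most $1$. Since $\sum_{l=0}^L\frac52(1+L2^{-l})\le9L=T/4$, they sum to at least $1/2$ when $V=W$. For arm $i$, they are supported on blocks with at most $\hat n_i$ entries in total. Hence (F1)–(F3) give
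$$R_p(\hat n)\le2N(a^W).\tag{3}$$
By Lemma 4, $\sum_{t\in I_\tau}(1-z_{t,i})\le\frac522^l/\omega_l=\frac52(1+L2^{-l})$. Therefore $a^W_\tau\le T^{-1}\sum_{t\in W\cap I_\tau}z_{t,i}$. By (F1), the triangle inequality and (2),
$$F_{a^W}(Y)\le\frac1T\sum_{t\in W}\Psi_t(z_t)\le2\max_tF_{g_t}(Y).\tag{4}$$

*Step 3: pass to the true error.* Take $\Pi$ from Lemma 5, with $r_{(i,l)}=20\kappa2^l$ and
$$\alpha=\frac{20\kappa}m\le\frac{CK(p+\log K)}B.$$
Then $\gamma\le2K2^{-\kappa}$. For fixed $V$ and $t$, the weights $a^V$ and $g_t$ are functions of $\Pi$, if we set them to zero on $\bot$. Apply Lemma 6 to all $2^T+T$ of them. The total failure probability is at most $24K2^{T-\kappa}\le e^{-p}/(2K)$.

In the bounded case, (4) now gives
$$N(a^W)\le64\max_tN(g_t)+60\alpha D.$$
In the Gaussian case, the budget assumption makes $C\sqrt\alpha\le1/2$, and (4) gives $N(a^W)\le6\max_tN(g_t)$. Together with (1) and (3), this proves (a) and (b).

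The final queries are fresh, so Markov's inequality gives $\|\hat s-s\|\le eR_p(\hat n)$ except with probability $e^{-p}$. Finally, $\hat n_i\ge B/(18K)$ always, so $R_1(\hat n)\le18K\,\mathrm{OPT}_1$ by (F4). The failure event therefore adds at most $18\,\mathrm{OPT}_1$ to the expected error. ∎

For the problem of [1], the guarantee has an explicit form.

**Corollary 7 (Worst-case error).** Let the scores lie in $[0,1]$, and index the unknown variances so that $\sigma_1^2\ge\dots\ge\sigma_K^2$. For $\delta\le1/2$ and $p=\lceil\log(2/\delta)\rceil$, with probability at least $1-\delta$,
$$\|\hat s-s\|_\infty\le C\sqrt{\frac{\sum_i\sigma_i^2\log(i/\delta)}B}+C\,\frac{K\log(K/\delta)}B.$$
For Gaussian scores and $B\ge CK\log(K/\delta)$, the bound holds without the last term.

### 4.3 The Sharp Constant for Gaussian Scores

**Theorem 8 (Sharp oracle inequality).** Let $\varepsilon\in(0,1)$ and $B\ge C\varepsilon^{-8}K\log K$. There is a procedure with budget $B$ such that, for all Gaussian $\nu_1,\dots,\nu_K$,
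$$\mathbb E\|\hat s-s\|\le(1+\varepsilon)\,\mathrm{OPT}_1.$$

The procedure uses SHERWOOD to choose pilot sizes. It then samples an allocation from among those with small empirical error, favoring cheap ones. Appendix B.5 gives the details.

## 5 Lower Bounds

In this section a procedure may sample adaptively and use any estimator. The proofs are in Appendix C. The first result is a local minimax bound, in which the neighbors of an instance are its resampled versions.

**Theorem 9 (The oracle term is necessary).** Let $B\ge2K$, and let $\nu$ be any instance with finite $p$-th moments. There are integers $k_i\ge\max\{n_i^*,B/K\}$ with the following property. Replace each $\nu_i$ by the empirical law of $k_i$ independent draws from it, and let $s'$ be the new target. Then $\|s'-s\|_{L^p}\le\mathrm{OPT}_p(\nu)$. Yet every procedure with budget $B$ on the new instance, even one that knows $\nu$, satisfies
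$$\|\hat s-s'\|_{L^p}\ge\mathrm{OPT}_p(\nu)/80.$$
Both expectations include the resampling.

**Theorem 10 (The additive term is necessary).** Let $K\ge C$ and $B\ge K\log K$. For every procedure there is an instance with scalar binary scores on which
$$\mathbb E\|\hat s-s\|_\infty\ge\frac{K\log K}{64B},\qquad\text{while}\qquad\mathrm{OPT}_1\le CK^{-1/4}\,\frac{K\log K}B.$$

So the additive term of Theorem 3 is needed even if the factor in front of $\mathrm{OPT}_1$ is allowed to grow like $o(K^{1/4})$.

## 6 Conclusions

For bounded scores, not knowing the distributions costs a constant factor and an additive $DK\log K/B$, in every norm and dimension. For Gaussian scores, it costs nothing to first order once the budget is well above $K\log K$.

**Future Directions.** Our constants are too large for direct practical use, and we have not analyzed running time. Theorem 10 concerns the sup norm, so other norms may allow a smaller additive term. It also remains to combine these guarantees with a choice among judges of different costs.

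## A Appendix for Section 3

**Proof of Lemma 2.** Put $x=\mathbf 1-z$, $J=\{j:\Psi(\mathbf 1_{\{j\}})>0\}$ and $w(J)=\sum_{j\in J}w_j$. The vector $x$ vanishes outside $J$. If $w(J)\le\beta$, then $\theta=0$ and $x=\mathbf 1_J$. Otherwise $\theta>0$, and continuity gives $\sum_jb_j=\beta$ and $\Psi(z)=\theta$.

In the second case, the projection satisfies $\langle x,v-z\rangle\le0$ whenever $\Psi(v)\le\theta$. Rescaling $v$ gives
$$\theta\langle x,v\rangle\le\Psi(v)\langle x,z\rangle\qquad\text{for all }v.\tag{5}$$

(a) The claim is trivial if $\theta=0$. Otherwise take $v=\mathbf 1_S$ in (5), and use $\langle x,\mathbf 1_S\rangle\ge\beta/2$ and $\langle x,z\rangle\le\beta$.

(b) Primes refer to $\Psi'$, so $J'=J\setminus\{i\}$ and $z_i'=1$. We must show that $\Lambda:=\langle x-x',x-x'\rangle\le2b_i$. There are three cases.

If $\theta=0$, then $\theta'=0$ and $\Lambda=b_i$.

If $\theta>0=\theta'$, then $x'=\mathbf 1_{J'}$ and
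$$\Lambda\le\sum_{j\in J'}w_j(1-x_j)+b_i=w(J')-\beta+2b_i\le2b_i.$$

If $\theta,\theta'>0$, put $U=\beta-\langle x,x'\rangle$. Apply (5) for $\Psi$ with $v=z'-\mathbf 1_{\{i\}}\ge0$, and for $\Psi'$ with $v=z$. This gives
$$0\le\theta(U-b_i)\le\theta'\langle x,z\rangle,\qquad\theta'U\le\theta\langle x',z'\rangle.$$
Multiplying these inequalities and taking square roots,
$$U-b_i\le\sqrt{U(U-b_i)}\le\frac{\langle x,z\rangle+\langle x',z'\rangle}2=U-\frac\Lambda2.\qquad∎$$

## B Appendix for Section 4

### B.1 Proof of Lemma 4

For each block, draw its $T$ potential noise terms in advance. Their total variance is $T\omega_l/\kappa\le36\cdot4^l/\kappa$. The maximal inequality for Gaussian sums and a union bound give
$$\mathbb P(\mathcal G^c)\le2K(L+1)e^{-\kappa/288}\le e^{-p}/(2K).$$

On $\mathcal G$, an arm that requests promotion from level $l$ has received true grants of at least $2^l/2$ at that level. True grants total at most $\beta T=K$. So honoring any request keeps $\sum_i(2^{\ell_i}-1)/2\le K$, and no promotion is refused.

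Before the last round of $I_\tau$, the account is therefore below $2^l$, and the true grants sum to at most $\frac322^l$. The last round adds at most $\omega_l\le2^l$. ∎

### B.2 Proof of Lemma 5

Let $\phi(\pi\mid y)$ be the density of the full list of noisy grants. It is a product over rounds of Gaussian densities. Their means $b_t$ depend on $y$ and on the earlier noisy grants. Their variances depend only on the earlier noisy grants.

Fix $\tau=(i,l)$. Let $\phi'$ and $b_t'$ be the same objects with block $\tau$ replaced by zeros, evaluated at the same $\pi$. Then $b_t'=b_t$ for $t\notin I_\tau$, and Lemma 2(b) applies for $t\in I_\tau$. Completing squares gives
$$\frac{\phi^2}{\phi'}=\phi''\exp\Big(\kappa\sum_{t,j}\frac{(b_{t,j}-b_{t,j}')^2}{w_{t,j}}\Big)\le\phi''\exp\Big(2\kappa\sum_{t\in I_\tau}b_{t,i}\Big),$$
where $\phi''$ is the probability density with conditional means $2b_t-b_t'$.

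The event $\mathcal G$ is determined by $(\pi,y)$, so Lemma 4 gives $\int\mathbf 1_{\mathcal G}\,\phi^2/\phi'\,d\pi\le e^{5\kappa2^l}$. Since $\phi'$ is a probability density that does not depend on $Y_\tau$, Cauchy–Schwarz gives
$$\int\big(\mathbb E_{Y_\tau}\mathbf 1_{\mathcal G}\,\phi^2\big)^{1/2}d\pi\le e^{2.5\kappa2^l}.$$
The atom $\bot$ contributes at most $1$, and $1+e^{2.5\kappa2^l}\le2^{4\kappa2^l}$. ∎

### B.3 Proof of Lemma 6

To *delete* an entry of a list of vectors is to replace it by zero. A set of lists is *down-closed* if it is closed under deletions. Let $d(y,S)$ be the least number of deletions that bring $y$ into $S$. The *thinning* $y^\circ$ deletes each entry independently with probability $1/2$.

**Lemma 11.** If $Z$ has independent entries and $S$ is down-closed, then $\mathbb E\,2^{d(Z^\circ,S)}\le1/\mathbb P(Z\in S)$.

*Proof.* Assume $\mathbb P(Z\in S)>0$ and induct on the length, the case of length zero being trivial. Let $S_v$ be the section of $S$ with last entry $v$. Then $S_v\subseteq S_0$, and
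$$d((y,v),S)\le\min\{d(y,S_v),\,1+d(y,S_0)\}.$$
Put $g(v)=\mathbb P(S_v)/\mathbb P(S_0)\in[0,1]$. The induction hypothesis and the inequality $\min\{1/g,2\}\le3-2g$ give
$$\mathbb E\,2^{d(Z^\circ,S)}\le\frac{1+\mathbb E\min\{1/g,2\}}{2\,\mathbb P(S_0)}\le\frac{2-\mathbb Eg}{\mathbb P(S_0)}\le\frac1{\mathbb P(S_0)\,\mathbb Eg}=\frac1{\mathbb P(Z\in S)}.\qquad∎$$

We treat the two cases of Lemma 6 together, with the following conventions.

- *Bounded case.* Admissible sets are down-closed. An allowed change of block $\tau$ deletes at most $r_\tau$ entries.
- *Gaussian case.* Write each difference as a linear image of a standard normal vector, and work in these coordinates. Admissible sets are closed, and thinning is the identity. An allowed change moves block $\tau$ by Euclidean distance at most $2\sqrt{r_\tau}$.

Write $S^+$ for the set of points that an allowed change brings into $S$.

*Step 1: one block.* Let $P$ be the law of block $\tau$, and $P^\circ$ its thinned law. Every admissible $S$ satisfies
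$$P(S)\,\big(1-P^\circ(S^+)\big)\le2^{-r_\tau}.\tag{6}$$
In the bounded case this follows from Lemma 11. In the Gaussian case it follows from the inequality $\mathbb E\,e^{\mathrm{dist}(Z,S)^2/4}\le1/\mathbb P(Z\in S)$ for standard normal $Z$ [15].

Let $Q$ have density $\rho$ with respect to $P$, and put $\eta=\|\rho\|_{L^2(P)}2^{-r_\tau/4}$. One of the two factors in (6) is at most $2^{-r_\tau/2}$. By Cauchy–Schwarz, either $P(S),Q(S)\le\eta$, or $P^\circ(S^+),Q^\circ(S^+)\ge1-\eta$. In both cases,
$$Q(S)\le P^\circ(S^+)+\eta,\qquad P(S)\le Q^\circ(S^+)+\eta.\tag{7}$$

*Step 2: all blocks.* Number the blocks $1,2,\dots$. Given $(\Pi,Y_{<\tau})$, block $\tau$ has a conditional density $\rho_\tau$ proportional to $\mathbb E_{Y_{>\tau}}f(\Pi\mid Y)$. By Minkowski's inequality,
$$\mathbb E\|\rho_\tau\|_{L^2(P)}=\mathbb E_{Y_{<\tau}}\int\big\|\mathbb E_{Y_{>\tau}}f(\pi\mid Y)\big\|_{L^2(P)}\,d\pi\le\chi_\tau.$$

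Let $Y'$ be a copy of $Y$ independent of $(Y,\Pi)$. Let $\mathcal A$ be an admissible set of full data configurations, which may depend on $\Pi$. Let $\mathcal A^+$ be its enlargement by one allowed change in every block. We claim that
$$\mathbb P(Y\in\mathcal A)\le\mathbb P(Y'^\circ\in\mathcal A^+)+\gamma,\qquad\mathbb P(Y'\in\mathcal A)\le\mathbb P(Y^\circ\in\mathcal A^+)+\gamma.\tag{8}$$

For the first inequality, let $H_\tau=(Y_{\le\tau},Y'^\circ_{>\tau})$, and let $\mathcal A_\tau$ be $\mathcal A$ enlarged in the blocks after $\tau$. Condition on $(\Pi,Y_{<\tau},Y'^\circ_{>\tau})$. The event $H_\tau\in\mathcal A_\tau$ becomes $Y_\tau\in S$ for an admissible section $S$. Moreover, $Y'^\circ_\tau\in S^+$ implies $H_{\tau-1}\in\mathcal A_{\tau-1}$. So (7) gives
$$\mathbb P(H_\tau\in\mathcal A_\tau)\le\mathbb P(H_{\tau-1}\in\mathcal A_{\tau-1})+\chi_\tau2^{-r_\tau/4},$$
and we sum over $\tau$.

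For the second inequality, use $H_\tau=(Y^\circ_{\le\tau},Y'_{>\tau})$ and enlarge $\mathcal A$ in the blocks up to $\tau$. Condition on $\Pi$, $Y_{<\tau}$, the thinning choices for those blocks, and $Y'_{>\tau}$. The second half of (7) gives the same display with $\tau$ and $\tau-1$ exchanged in the two probabilities.

*Step 3: allowed changes have a small effect.* We show that changing all blocks moves $F_a$ by at most $\Delta$, where $\Delta=\alpha D$ in the bounded case and $\Delta=3\sqrt\alpha N(a)$ in the Gaussian case. Since $F_a$ is a seminorm in the data, it suffices to bound $F_a$ of the change.

In the bounded case, the deleted entries of arm $i$ have total weight at most $\sum_{\tau\text{ of arm }i}a_\tau r_\tau/n_\tau\le\alpha$. Their signed sum therefore lies in $\alpha\,\mathrm{conv}(\mathcal X_i-\mathcal X_i)$. Multiplying each arm's sum by a further independent sign preserves the joint law. Convexity and the definition of $D$ then give the bound $\alpha D$.

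In the Gaussian case, let the matrix $M_\tau$ be the change in the standard coordinates of block $\tau$. Replacing the signs by standard normals costs a factor of at most $\sqrt{\pi/2}$, by Jensen's inequality. The resulting Gaussian vector has covariance at most $\max_\tau\|M_\tau\|_F^2/n_\tau$ times that of the vector defining $N(a)$. So the change in $F_a$ is at most
$$\sqrt{\pi/2}\;N(a)\max_\tau\frac{\|M_\tau\|_F}{\sqrt{n_\tau}}.\tag{9}$$
For allowed changes this is at most $\Delta$.

Write $F=F_a$, $N=N(a)$ and $r=\min_\tau r_\tau$, and note that $\gamma\ge2^{-r/4}$. For any threshold $q=q(\Pi)$, the set $\{F\le q\}$ is admissible. Hence (8) gives
$$\mathbb P(F(Y)\le q)\le\mathbb P(F(Y'^\circ)\le q+\Delta)+\gamma,\tag{10}$$
$$\mathbb P(F(Y^\circ)>q+\Delta)\le\mathbb P(F(Y')>q)+\gamma.\tag{11}$$
Below, all estimates involving only $Y'$ are made conditionally on $\Pi$.

*Step 4: the bounded case.* Each entry has weight at most $\alpha/r$. As in Step 3, $kr$ deletions in total change $F$ by at most $k\Delta$. Applying Lemma 11 to the whole configuration, with $Z=Y'$ or $Z=Y'^\circ$, gives
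$$\mathbb P(F(Z)\le q)\;\mathbb P(F(Z^\circ)>q+k\Delta)\le2^{-kr}\qquad(k=1,2,\dots).\tag{12}$$
We also use the splitting $F(y)\le F(y^\circ)+F(y-y^\circ)$, in which the two terms have the same law.

For the upper bound, Markov's inequality gives $\mathbb P(F(Y')\le2N)\ge1/2$. By (12) and splitting,
$$\mathbb P(F(Y')>4N+2\Delta)\le2^{2-r}\le\gamma.$$
By (11) and splitting, $\mathbb P(F(Y)>8N+6\Delta)\le4\gamma$.

For the lower bound, suppose $\mathbb P(F(Y'^\circ)\le q)>\gamma$. By (12),
$$\mathbb P(F(Y'^{\circ\circ})>q+k\Delta)\le2^{-kr/2}.$$
Since $r\ge4p$, we have $1+\sum_{k\ge1}(k+1)^p2^{-kr/2}\le2$. Hence $\|F(Y'^{\circ\circ})\|_{L^p}\le q+2\Delta$, and splitting twice gives $N\le4(q+2\Delta)$. So $\mathbb P(F(Y'^\circ)\le q)\le\gamma$ for every $q<N/4-2\Delta$. By (10), $\mathbb P(F(Y)<N/4-3\Delta)\le2\gamma$. This proves (a).

*Step 5: the Gaussian case.* By (9), $F$ is $\lambda$-Lipschitz with $\lambda=2N\sqrt{\alpha/r}$. Gaussian concentration states that
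$$\mathbb P\big(|F(Y')-\mathbb EF(Y')|>\lambda t\big)\le2e^{-t^2/2}.$$
Integrating gives $|N-\mathbb EF(Y')|\le C\lambda\sqrt p$. Taking $t=2\sqrt r$, we get $|F(Y')-N|\le C\sqrt\alpha N$ except with probability $\gamma$. Now (10) and (11) prove (b). ∎

### B.4 Proof of Corollary 7

We may assume $B\ge2K$, since the bound is otherwise trivial. Put $v_i=\sigma_i^2(p+\log i)$ and $V=\sum_iv_i$. If $V=0$ there is no error. Otherwise, the allocation $n_i=\lceil\frac B4(\frac1K+\frac{v_i}V)\rceil$ is feasible.

Let $\rho=\sqrt{8V/B}+4K(p+\log K)/B$. For $t\ge2$, Bernstein's inequality gives
$$\mathbb P\big(\|\hat s(n)-s\|_\infty>t\rho\big)\le\sum_i2e^{-t(p+\log i)}\le4e^{-tp}.$$
Hence $\mathrm{OPT}_p\le C\rho$. For Gaussian scores the second term of $\rho$ is not needed. Apply Theorem 3. ∎

### B.5 Proof of Theorem 8

It suffices to obtain the factor $1+O(\varepsilon)$ for all sufficiently small $\varepsilon$. Write $R=R_1$ and $\mathrm{OPT}=\mathrm{OPT}_1$. With independent centered Gaussian scores $G_i$,
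$$R(n)=\mathbb E\Big\|\sum_iG_i/\sqrt{n_i}\Big\|.$$
This formula also defines $R$ for $n_i\in(0,\infty]$. Put
$$h=\lfloor\varepsilon B/K\rfloor,\qquad M=\lceil\varepsilon^{-4}\rceil,\qquad H=10\log(K/\varepsilon).$$

*The pilot.* Run SHERWOOD with budget $\lfloor\varepsilon B\rfloor$ and $p=\lceil2\log(1/\varepsilon)\rceil$ to obtain $\hat n$. The allocation $\lceil\varepsilon n^*/2\rceil$ is feasible for that budget, and centered Gaussian vectors satisfy $\|G\|_{L^p}\le C\sqrt p\,\|G\|_{L^1}$. So by Theorem 3(b), except with probability $\varepsilon^2/K$,
$$R(\hat n)\le C\sqrt{p/\varepsilon}\;\mathrm{OPT}\le C\,\mathrm{OPT}/\varepsilon.\tag{13}$$
Also $\hat n_i\ge h/18$ always, so $M\hat n_i\ge h$.

Condition on $\hat n$, and draw one new block of $\hat n_i$ differences from each arm. At most $2\varepsilon B$ queries have now been used. From here on, $F$ and $N$ refer to these blocks and to $p=1$. Define $\hat R(n)=F_a(Y)$ with $a_i=\sqrt{\hat n_i/(2n_i)}$, so that $N(a)=R(n)$.

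*The selection rule.* Let $n_i$ range over $\{h,2h,\dots\}\cup\{\infty\}$. Its cost is $c_i(n_i)=n_i$ if $n_i$ is finite, and $c_i(\infty)=M\hat n_i$. Put $c(n)=\sum_ic_i(n_i)$.

Let $\mu$ be the product distribution with $\mu_i(n_i)\propto e^{-Hc_i(n_i)/h}$. Each normalizing sum is at most $2$. For $\theta>0$, let $n^\theta$ be a draw from $\mu$ conditioned on $\hat R(n)\le\theta$. This event always contains $(\infty,\dots,\infty)$.

Draw $n^\theta$ for every integer power $\theta$ of $1+\varepsilon$ in the interval
$$\Big[\tfrac h{2B}\hat R(h\mathbf 1),\ 4\hat R(h\mathbf 1)\Big].$$
Choose the smallest such $\theta$ with $c(n^\theta)\le(1-2\varepsilon)B$. Estimate each $s_i$ from $c_i(n_i^\theta)$ fresh queries. If no $\theta$ qualifies, use $h$ fresh queries per arm.

*Exposure.* Fix $\theta$, and let $Z(y)$ be the $\mu$-probability of $\{\hat R\le\theta\}$ under data $y$. Let $y^0$ be $y$ with block $i$ set to zero. An allocation satisfying the constraint under $y$ also satisfies it under $y^0$. Conversely, one satisfying it under $y^0$ satisfies it under $y$ after setting $n_i=\infty$. Thus $Z(y)\ge\mu_i(\infty)Z(y^0)$, and the law of $n^\theta$ obeys
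$$f(n\mid y)\le f(n\mid y^0)/\mu_i(\infty).$$
It follows that $\chi_i\le2e^{u_i}$, where $u_i=HM\hat n_i/h\ge H$.

Take $r_i=\lceil16u_i\rceil$ in Lemma 6. Then $\gamma\le2Ke^{-H}$, and we may take $\alpha=17HM/h$. The budget assumption gives $\alpha\le\varepsilon^2$. So, except with probability $12Ke^{-H}$,
$$\hat R(n^\theta)=(1\pm O(\varepsilon))R(n^\theta).\tag{14}$$
The same holds for any fixed allocation.

*Accuracy.* If $\mathrm{OPT}=0$, all scores are constant and there is nothing to prove. Otherwise, round each $(1-4\varepsilon)n_i^*$ up to a multiple of $h$ to obtain $\bar n$. Then $c(\bar n)\le(1-3\varepsilon)B$ and $R(\bar n)\le(1+O(\varepsilon))\mathrm{OPT}$. Also,
$$\mathrm{OPT}\le R(h\mathbf 1)\le(B/h)\,\mathrm{OPT}.$$

Apply (14) to $h\mathbf 1$ and $\bar n$. The search interval then contains $[\mathrm{OPT},2\,\mathrm{OPT}]$. It also lies in a deterministic interval containing $O(H/\varepsilon)$ powers of $1+\varepsilon$. Apply (14) to all of these thresholds.

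There is a deterministic threshold $\theta_0\le(1+O(\varepsilon))\mathrm{OPT}$ that, on these events, is searched and satisfies $\hat R(\bar n)\le\theta_0$. Comparing with the weight of $\bar n$ gives
$$\mathbb P\big(c(n^{\theta_0})>c(\bar n)+Kh\ \big|\ Y\big)\le2^Ke^{-HK}\le2e^{-H}.$$
Outside this event $\theta_0$ qualifies, so the chosen $\theta$ is at most $\theta_0$. By (13) and (14), the expected error of the final sample is then at most
$$R(n^\theta)+R(\hat n)/\sqrt M\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

All the exceptional events together have probability $O(\varepsilon^2/K)$. On them, every arm still receives at least $h$ final queries, so the expected error is at most $R(h\mathbf 1)\le2K\,\mathrm{OPT}/\varepsilon$. They therefore contribute $O(\varepsilon)\,\mathrm{OPT}$. ∎

## C Appendix for Section 5

### C.1 Proof of Theorem 9

We first choose resample sizes that reflect each arm's share of the error. For $u$ in the probability simplex, put $x_i=n_i^*+B/K+2Bu_i$. With independent differences $Y_{ij}$, define
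$$M_u(z)=\Big\|\sum_iz_i\sum_{j\ge1}\frac{\min\{1,(x_i-j+1)_+\}}{x_i}\,Y_{ij}\Big\|_{L^p}.$$
This is a sign-invariant seminorm in $z$, and it is continuous in $u$.

Let $\Phi(u)$ be the set of $v$ in the simplex such that $M_u(z)\ge M_u(\mathbf 1)\sum_iv_iz_i$ for all $z$. This set is nonempty: if $M_u(\mathbf 1)>0$, it contains a normalized subgradient at $\mathbf 1$, and otherwise it is the whole simplex. It is also convex, and $\Phi$ has a closed graph. Kakutani's theorem gives a point $u\in\Phi(u)$.

Set $k_i=\lceil x_i\rceil$. Since $k_i\ge n_i^*$, (F4) gives $\|s'-s\|_{L^p}=R_p(k)\le\mathrm{OPT}_p$. Since $\sum_ik_i\le5B$, the allocation $\lceil k/10\rceil$ is feasible. So (F2)–(F4) give
$$M_u(\mathbf 1)\ge R_p(k)\ge\mathrm{OPT}_p/10.\tag{15}$$

A query to the resampled arm $i$ returns one of its $k_i$ draws, chosen uniformly. Reveal the index of that draw as well. Let $U_{ij}$ indicate that draw $j$ is never returned, and put $\varphi_i=1-k_i^{-1}\sum_j\mathbb EU_{ij}$. The budget gives $\sum_ik_i\varphi_i\le B$, and hence $\sum_iu_i\varphi_i\le1/2$.

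Given the history, the unseen draws are independent with their original laws. Redrawing them produces a target $s''$ such that $(\hat s,s'')$ has the same law as $(\hat s,s')$. By the triangle inequality, Jensen's inequality and (F2),
$$2\|\hat s-s'\|_{L^p}\ge\Big\|\sum_{i,j}\frac{U_{ij}}{k_i}Y_{ij}\Big\|_{L^p}\ge\Big\|\sum_i\frac{1-\varphi_i}{k_i}\sum_{j\le k_i}Y_{ij}\Big\|_{L^p},$$
where the $Y_{ij}$ are independent of $U$. Since $k_i\le2x_i$, (F1) bounds the right side below by $\frac12M_u(\mathbf 1-\varphi)$. As $u\in\Phi(u)$, this is at least $\frac14M_u(\mathbf 1)$. Now apply (15). ∎

### C.2 Proof of Theorem 10

Let $\varepsilon=K\log K/(16B)$. Make each arm *active* independently with probability $K^{-1/2}$. Active arms are Bernoulli$(\varepsilon)$, and the others always return zero. Let $\mathcal E$ be the event that at most $2\sqrt K$ arms are active. Its probability tends to $1$ as $K\to\infty$.

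Call an arm *silent* if it is queried at most $2B/K$ times and returns only zeros. On $\mathcal E$, at least $K/4$ arms are silent.

Given the history, the activity indicators are independent, because the likelihood factors over arms. Since $(1-\varepsilon)^{2B/K}\ge K^{-1/4}$, a silent arm is active with posterior probability in $[K^{-3/4},1/2]$.

An estimate with error below $\varepsilon/2$ identifies every indicator. Given a history with at least $K/4$ silent arms, this has probability at most $(1-K^{-3/4})^{K/4}$, which tends to $0$. So for large $K$,
$$\mathbb P\big(\mathcal E\text{ and }\|\hat s-s\|_\infty\ge\varepsilon/2\big)\ge1/2.$$
Some instance in $\mathcal E$ therefore has expected error at least $\varepsilon/4$.

On that instance, the oracle can query each inactive arm once and each active arm $n\ge B/(8\sqrt K)$ times. Bernstein's inequality gives
$$\mathrm{OPT}_1\le C\sqrt{\frac{\varepsilon\log K}n}+C\,\frac{\log K}n\le CK^{-1/4}\varepsilon.\qquad∎$$
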